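# Four Gaussian Rows versus F log F Hadamard Rows: Limits of Identifiability in Sketched Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parallel methods that compress a tensor and factor the compressed copies rely on each copy having a unique canonical polyadic decomposition (CPD). ParaSketch replaces Gaussian compression by the subsampled randomized Hadamard transform (SRHT), at a stated logarithmic cost in sketch size under Kruskal's condition. In this work, we determine how large the cost can be for identifiable tensors in general. For arbitrarily large $F$, we construct an explicit rank-$F$ tensor, outside Kruskal's condition, whose CPD stays unique when its first mode is compressed to four Gaussian rows, but which requires $\Omega(F\ln F)$ SRHT rows. This order is the largest possible. The same tensor requires $\Omega(F/\ln F)$ rows from every integer sketch with entries polynomial in $F$. For tensors that tolerate two Gaussian rows, the worst case is $\Theta(\ln^2F)$ SRHT rows. Under Kruskal's condition, $O(k\ln k+\ln^2F)$ rows suffice for a mode of Kruskal rank $k$, and neither term can be dropped. The second term is missing from the ParaSketch guarantee. These bounds concern exact identifiability in the worst case.

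## 1 Introduction

The CPD of a three-way tensor is often unique, which is what allows its factors to be interpreted as latent components of the data. A large tensor can be factored by forming small replicas, decomposing them in parallel, and merging the results. This strategy is sound when the replicas inherit uniqueness, so its cost depends on how small such replicas can be.

PARCUBE [2] forms replicas by sampling and has no uniqueness guarantee. PARACOMP [3] multiplies each mode by a dense continuous random matrix, and guarantees uniqueness through Kruskal's condition [5]. For full-rank factors, continuous random matrices are also known to preserve uniqueness well below the sizes that this condition allows [4].

ParaSketch, due to Yang, Zamzam and Sidiropoulos [1], uses SRHT matrices, which are much faster to apply. Its main theorem states that, under Kruskal's condition, they need only logarithmically more rows than Gaussian matrices. This agrees with what is known about preserving matrix rank, where a logarithmic factor is both necessary and sufficient [6], [7].

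It is natural to ask whether this comparison extends to every identifiable tensor. We show that it fails by the largest possible order, and we also settle what the guarantee should be under Kruskal's condition.

- *Separation*: There are rank-$F$ tensors for which four Gaussian rows in one mode suffice, while $\Omega(F\ln F)$ SRHT rows are necessary. No identifiable tensor needs more than $O(F\ln F)$.
- *Other sketches*: The same tensors need $\Omega(F/\ln F)$ rows from any integer matrix with entries polynomial in $F$, even one chosen after seeing the data.
- *Kruskal's condition*: Here $O(k\ln k+\ln^2F)$ rows suffice for a mode of Kruskal rank $k$, whatever its ambient dimension. Each term is necessary for some tensors. In particular, Lemma 1 and Theorem 4 of [1] fail as stated when a Kruskal rank is very small.

The separating tensor has one decomposition with $F$ terms and exponentially many with $F+1$ terms. Every vector with entries in $\{0,\pm1\}$ on a fixed set of coordinates occurs in the extra term of one of them. A sketch that annihilates such a vector deletes the extra term and creates a second decomposition with $F$ terms.

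Our construction uses the substitution method [9], which Håstad [10] and Shitov [11] used to encode constraints in tensor rank. In their constructions all three dimensions grow. We need to control every shortest decomposition of a tensor that has only four slices. Other work on compressed tensors studies one-mode compression with random sparse factors [12], or recovery of the tensor from subgaussian measurements [13].

**Notation.** All tensors are real and are underlined. The symbol $\circ$ denotes the outer product. For $V=a\circ c$, we write $V\circ_2 b=a\circ b\circ c$. The Kruskal rank $k_A$ is the largest $k$ such that any $k$ columns of $A$ are independent. Implicit constants are absolute.

## 2 Background

### 2.1 Identifiable decompositions

For matrices $A,B,C$ with columns $a_f,b_f,c_f$, let
$$\underline X=[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f .$$

**Definition 1.** (Identifiability) We call $[\![A,B,C]\!]$ identifiable if it has rank $F$ and every decomposition into $F$ rank-one terms consists of these same terms.

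**Theorem 1.** (Kruskal, [5]) The decomposition is identifiable if
$$k_A+k_B+k_C\ge 2F+2. \tag{1}$$

**Theorem 2.** (Lovitz and Petrov, [8]) Let $F\ge2$. The decomposition is identifiable if its terms are nonzero and, for every set $\mathcal S$ of at least two column indices,
$$\operatorname{rank}A_{\mathcal S}+\operatorname{rank}B_{\mathcal S}+\operatorname{rank}C_{\mathcal S}\ge 2|\mathcal S|+2.$$

The next notion is the uniqueness condition of Jiang and Sidiropoulos [14].

**Definition 2.** (Separated family) A family of rank-one matrices is separated if every linear combination with at least two nonzero coefficients has rank at least two.

A separated family is linearly independent. We collect some standard facts, which hold for every ordering of the modes.

**Lemma 1.** Let $\underline X=[\![A,B,C]\!]$.

(a) If $\underline X$ is identifiable, then the family $\{a_f\circ b_f\}$ is separated.

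(b) If $[\![SA,B,C]\!]$ is identifiable, then so is $\underline X$. The converse holds if $S$ is injective on the column space of $A$.

(c) If $\underline X$ is identifiable and $F\ge2$, then $k_A\ge2$. If in addition $A$ has two rows, then $B$ and $C$ have full column rank.

We say that $S$ *preserves* $\underline X$ if $[\![SA,B,C]\!]$ is identifiable.

### 2.2 Hadamard sketches

Let $I$ be a power of two. As in [1], an $L\times I$ SRHT is $S=PHD$. Here $D$ is diagonal with independent uniform signs, $H$ is the Walsh–Hadamard matrix, and $P$ selects $L$ rows independently and uniformly. The rows of $H$ are the $\pm1$-valued characters of the group $\mathbb F_2^{\log_2I}$. Normalization plays no role.

**Proposition 1.** Let $0<\delta<1$. An SRHT is injective on a fixed $d$-dimensional subspace with probability at least $1-\delta$ if
$$L\ge 8\big(d+2\ln(32/\delta)\big)\ln(2d/\delta).$$

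Up to constants this is due to Cohen, Nelson and Woodruff [7]. The next statement is the coupon collector obstruction discussed by Tropp [6].

**Proposition 2.** Let $n$ be a power of two with $2\le n\le I$, and let $0<\epsilon<1$. If $L<n$, the kernel of an SRHT contains a vector in $\{\pm1\}^n\times\{0\}^{I-n}$. If $L\le(1-\epsilon)n\ln n$, it does so with probability at least $1-2n^{-\epsilon}$.

Short proofs of Lemma 1 and both propositions are in Appendix A.

**Definition 3.** (Worst-case sketch size) Consider all identifiable tensors of rank at most $F$ whose first dimension is a power of two, and which a Gaussian matrix with $g$ rows preserves almost surely. Let $h(F,g)$ be the least $L$ such that an SRHT with $L$ rows preserves any given one of them with probability at least $0.99$.

## 3 Separating Gaussian and Hadamard sketches

### 3.1 Number of rows needed for identifiability

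**Theorem 3.** (main result) Let $n\ge4$ and $I\ge2n$ be powers of two. There is an explicit identifiable integer tensor $\underline X_n$ of size $I\times(12n+1)\times(12n+1)$ and rank $F=16n$ with the following properties.

(i) A $4\times I$ matrix drawn from an absolutely continuous distribution preserves $\underline X_n$ almost surely.

(ii) An SRHT with $L<n$ rows never preserves $\underline X_n$. For $0<\epsilon<1$, an SRHT with $L\le(1-\epsilon)n\ln n$ rows preserves it with probability at most $2n^{-\epsilon}$.

(iii) For $Q\ge1$, no matrix with integer entries in $[-Q,Q]$ and fewer than $n/\log_2(nQ+1)$ rows preserves $\underline X_n$.

By Lemma 1(b) and Proposition 1, any identifiable tensor of rank at most $F$ is preserved with probability at least $0.99$ once $L\ge8(F+17)\ln(200F)$. Taking the largest admissible $n\le F/16$ in Theorem 3 gives the matching lower bound.

**Corollary 1.** As $F\to\infty$, $h(F,g)=\Theta(F\ln F)$ uniformly in $g\ge4$.

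**Remark 1.** *(Compressing all modes)* By Lemma 1(b), the failures in (ii) and (iii) persist however the other two modes are sketched. Part (i) persists if they are multiplied by Gaussian matrices with at least $12n+1$ rows.

**Remark 2.** *(Other fast sketches)* Part (iii) covers CountSketch and sparse or dense sign matrices. With $I=2n$, it also covers any fixed number of rounds of Hadamard transforms and sign flips followed by sampling. All of these need $\Omega(F/\ln F)$ rows.

Real entries avoid exact failure, but only by an exponentially small margin.

**Corollary 2.** Let $S$ have $L\le n$ rows and entries in $[-1,1]$. There is a tensor with $F$ rank-one terms that differs from $\underline X_n$ by $2$ in some entry, although the two sketches differ by at most $4n2^{-n/L}$ in every entry. One of its second-mode factors makes an angle of at least $45^\circ$ with every second-mode factor of $\underline X_n$.

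### 3.2 The construction

Let $e_1,\dots,e_I$ be the standard basis of the first mode, and put $(u,v,w,w')=(e_{n+1},\dots,e_{n+4})$. The tensor consists of $2n$ *units*, indexed by $j=1,\dots,2n$. Define
$$p_j=u+4jv,\qquad w_j=w+jw',\qquad d_{2i-1}=e_i,\quad d_{2i}=-2e_i\quad(1\le i\le n).$$
Units $2i-1$ and $2i$ are called *twins*. The map
$$\xi\mapsto d(\xi)=\sum_j\xi_jd_j \tag{2}$$
is a bijection from $\{0,1\}^{2n}$ onto $\{-2,-1,0,1\}^n\times\{0\}^{I-n}$.

We view a tensor as an array whose entries are first-mode vectors. Its *rows* are the second-mode basis vectors $r_0$ and $r_{jk}$, and its *columns* are the third-mode basis vectors $s_0$ and $s_{jk}$, where $k=1,2,3$. For real $x$, let $\underline G_j(x)$ be the block
$$\begin{bmatrix} w_j+(1-x)p_j & 0\\ -xv & w_j+v\end{bmatrix} \tag{3}$$
placed in rows $r_{j1},r_{j2}$ and columns $s_{j1},s_{j2}$.

This block acts as a switch. If $x\notin\{0,1\}$, its entries span three dimensions, so its rank is at least three. At the two remaining values it has two terms:
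$$\begin{aligned}
\underline G_j(0)&=(w_j+p_j)\circ r_{j1}\circ s_{j1}+(w_j+v)\circ r_{j2}\circ s_{j2},\\
\underline G_j(1)&=w_j\circ(r_{j1}+r_{j2})\circ s_{j1}+(w_j+v)\circ r_{j2}\circ(s_{j2}-s_{j1}).
\end{aligned}$$
The *core* is $\underline G=\sum_j\underline G_j(0)$, which has $4n$ terms.

Each unit also has six rank-one matrices:
$$\begin{aligned}
U_{j1}&=(p_j+v)\circ(2r_0+2r_{j1}-r_{j2}+r_{j3}), & V_{j1}&=p_j\circ(s_{j1}-2s_{j3}),\\
U_{j2}&=(p_j+2v)\circ(-r_0-r_{j1}+r_{j2}-2r_{j3}), & V_{j2}&=(p_j+d_j)\circ(s_{j3}+s_0),\\
U_{j3}&=(p_j+3v)\circ r_{j3}, & V_{j3}&=(p_j-d_j)\circ(s_{j3}-s_0).
\end{aligned}$$
They are chosen so that
$$\sum_kU_{jk}=p_j\circ(r_0+r_{j1})+v\circ r_{j2},\qquad \sum_kV_{jk}=p_j\circ s_{j1}+2d_j\circ s_0. \tag{4}$$

Finally, add new basis vectors $\hat r_{jk}$ and $\hat s_{jk}$ to the second and third modes. For $\xi\in\{0,1\}^{2n}$, set
$$\underline X^{\xi}=\sum_j\underline G_j(\xi_j)+\sum_{j,k}U_{jk}\circ(\hat s_{jk}+\xi_js_{j1})+\sum_{j,k}V_{jk}\circ_2(\hat r_{jk}-\xi_jr_0). \tag{5}$$
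Each of these tensors has $16n$ terms, and we define $\underline X_n=\underline X^{0}$. Substituting (3) and (4) into (5) gives
$$\underline X_n=\underline X^{\xi}+2\,d(\xi)\circ r_0\circ s_0. \tag{6}$$
Thus flipping any set of switches changes a single entry of the array.

### 3.3 Excluding other decompositions

For part (i), we must show that a four-row sketch creates no ambiguity unless it annihilates some $d(\xi)\ne0$. Call $S\in\mathbb R^{4\times I}$ *regular* if $Su,Sv,Sy,Sy'$ are independent for all distinct $y,y'\in\{e_1,\dots,e_n,w_1,\dots,w_{2n}\}$.

The first lemma is a uniqueness version of the substitution method.

**Lemma 2.** Let $\underline T$ be identifiable of rank $\rho$, and let $\{U_i\}$ and $\{V_l\}$ be separated families of compatible sizes. Suppose that
$$\operatorname{rank}\Big(\underline T-\sum_iU_i\circ\gamma_i-\sum_lV_l\circ_2\beta_l\Big)\le\rho$$
only when all the vectors $\gamma_i,\beta_l$ vanish. If $\hat s_i,\hat r_l$ are new basis vectors, then $\underline T+\sum_iU_i\circ\hat s_i+\sum_lV_l\circ_2\hat r_l$ is identifiable.

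The next two lemmas supply its hypotheses.

**Lemma 3.** If $S$ is regular, then it preserves $\underline G$, and the families $\{SU_{jk}\}$ and $\{SV_{jk}\}$ are separated.

**Lemma 4.** Let $S$ be regular. Suppose that the sketch of
$$\underline Z=\underline G-\sum_{j,k}U_{jk}\circ\gamma_{jk}-\sum_{j,k}V_{jk}\circ_2\beta_{jk}$$
has rank at most $4n$, where $\gamma_{jk}$ and $\beta_{jk}$ involve no hatted basis vectors. Then there is $\xi\in\{0,1\}^{2n}$ with $\gamma_{jk}=\xi_js_{j1}$, $\beta_{jk}=-\xi_jr_0$ and $Sd(\xi)=0$.

These lemmas, Theorem 3 and Corollary 2 are proved in Appendix B.

## 4 Hadamard sketches under Kruskal's condition

The tensor $\underline X_n$ does not satisfy (1). We now return to the setting of [1], where it is assumed.

**Theorem 4.** There is an absolute constant $c$ with the following property. Let $[\![A,B,C]\!]$ satisfy (1), and sketch each mode by an SRHT with at least
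$$c\,(k\ln k+\ln^2F)$$
rows, where $k$ is the Kruskal rank of that mode's factor. Then the sketched tensor is identifiable with probability at least $0.99$.

Neither term can be removed.

**Theorem 5.** (i) For all large $F$, there is a tensor with $I\le F$, $k_A=2$ and $k_B=k_C=F$ for which an SRHT with $L\le(\ln F)^2/23$ rows annihilates a column of $A$ with probability at least $1-2F^{-1/4}$.

(ii) For every power of two $F\ge2$, there is a tensor with $k_A=k_B=F$ and $k_C=2$ such that, for $0<\epsilon<1$, an SRHT with $L\le(1-\epsilon)F\ln F$ rows preserves it with probability at most $2F^{-\epsilon}$.

Part (i) combines two ideas from lower bounds for Hadamard embeddings: placing all sign patterns on a subgroup [15], and a second moment argument over many subgroups [16].

**Corollary 3.** As $F\to\infty$, $h(F,2)=\Theta(\ln^2F)$.

**Remark 3.** *(Correction to the guarantee)* For $k_A=2$ and a fixed accuracy parameter, Lemma 1 and Theorem 4 of [1] ask for only $O(\ln I)$ rows. Theorem 5(i) contradicts both statements. On the other hand, our Theorem 4 confirms the identifiability claim of [1] whenever all three Kruskal ranks are at least $\ln^2F$, which includes factors of full column rank.

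**Remark 4.** *(Common rows)* ParaSketch aligns replicas through a block $\bar S$ of two common rows. The alignment needs the columns of $\bar SA$ to be nonzero and pairwise nonparallel. By Theorem 5(i) and Proposition 1, ensuring this with probability $0.99$ for an arbitrary $A$ with $k_A\ge2$ takes $\Theta(\ln^2F)$ common rows.

The proofs for this section are in Appendix C.

## 5 Conclusions

We have determined the worst-case order of the Hadamard sketch size for tensors that tolerate $g$ Gaussian rows. It is $\ln^2F$ for $g=2$ and $F\ln F$ for every $g\ge4$. Hence a probability-one guarantee for continuous compression cannot, without further assumptions, be transferred to SRHT or bounded integer sketches at logarithmic cost. Under Kruskal's condition, such a transfer holds after adding a term of order $\ln^2F$.

The case $g=3$ remains open. We also do not know whether Theorem 4 is tight for every intermediate pair $(k,F)$, or whether a polynomial gap between the two sketches can occur under Kruskal's condition.

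## Appendix A: Proofs for Section 2

**Proof of Lemma 1.** (a) Suppose that $Z=\sum_f\lambda_fa_f\circ b_f$ has rank at most one, with $\lambda_1=1$. Then
$$\underline X=Z\circ c_1+\sum_{f>1}a_f\circ b_f\circ(c_f-\lambda_fc_1).$$
If $Z=0$, this decomposition is too short. So the matrices $a_f\circ b_f$ are independent. If a second coefficient is nonzero, independence shows that no term above involves a multiple of $a_1\circ b_1$, contradicting uniqueness.

(b) A decomposition of $\underline X$ with at most $F$ terms maps to the unique decomposition of the sketch. After rescaling, it therefore uses the matrices $b_f\circ c_f$. These are independent by (a), so they determine the first factors. For the converse, choose $S'$ with $S'SA=A$ and apply the first statement to $S'$.

(c) If $a_1$ and $a_2$ are parallel, then $a_1\circ b_1+a_2\circ b_2$ contradicts (a). If $A$ has two rows, a change of basis and rescaling make its first row all ones. For nonzero $\lambda$ with $B\lambda=0$, the matrix $\sum_f\lambda_fa_f\circ b_f$ then has zero first row, hence rank at most one. By (a), $\lambda$ has one nonzero entry. Thus $B$ has a zero column, which is impossible. The same argument applies to $C$. ∎

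**Proof of Proposition 1.** Let $W$ have orthonormal columns spanning the subspace. For a uniform row $\chi$ of $H$, put $y=W^{\mathsf T}D\chi$. For every $D$, we have $\mathbb E_\chi\, yy^{\mathsf T}=\mathrm{Id}$. Since $D\chi$ is a uniform sign vector, an auxiliary standard Gaussian $z\in\mathbb R^d$ gives
$$\mathbb E\,e^{\|y\|^2/4}=\mathbb E\,e^{\langle Wz,D\chi\rangle/\sqrt2}\le\mathbb E\,e^{\|z\|^2/4}=2^{d/2}.$$
Let $\tau=4d+8\ln(32/\delta)$. From $t\mathbf 1_{t>\tau}\le8e^{t/4-\tau/8}$, we get $\mathbb E\big[\|y\|^2\mathbf 1_{\|y\|^2>\tau}\big]\le\delta/4$. With probability at least $1-\delta/2$ over $D$, the corresponding expectation over $\chi$ is therefore at most $1/2$.

Fix such a $D$. If $R$ is an orthogonal projector of rank $j\ge1$, then
$$j=\mathbb E_\chi\|Ry\|^2\le\tau\Pr(Ry\ne0)+1/2.$$
So when the sampled rows of $SW$ span a space of codimension $j$, the next row lowers the codimension with probability at least $j/(2\tau)$. The expected final codimension is at most $d\,e^{-L/(2\tau)}\le\delta/2$. Markov's inequality completes the proof. ∎

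**Proof of Proposition 2.** The first $n$ coordinates form a subgroup, on which the sampled rows of $H$ are independent uniform characters. If a character $\chi$ of this subgroup is missed, extend it by zeros. Orthogonality gives $SD\chi=0$.

Some character is always missed if $L<n$. If $L\le(1-\epsilon)n\ln n$, the number missed has mean
$$\mu=n(1-1/n)^L\ge ne^{-L/(n-1)}\ge n^{\epsilon-1/(n-1)}\ge n^\epsilon/2.$$
Its variance is at most $\mu$, because $(1-2/n)^L\le(1-1/n)^{2L}$. By Chebyshev's inequality, it is zero with probability at most $1/\mu$. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 2.** First suppose that there is only one family, $U_1,\dots,U_q$. Consider a decomposition with at most $\rho+q$ terms,
$$\underline T+\sum_iU_i\circ\hat s_i=\sum_fZ_f\circ(y_f+z_f).$$
Here $Z_f$ has rank one, $y_f$ lies in the original third mode, and $z_f\in\operatorname{span}\{\hat s_i\}$. Since the $U_i$ are independent, the $z_f$ span this last space.

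Choose an index set $\mathcal I$ for which the $z_f$ form a basis. Let $\phi$ be the linear map with $\phi(z_f)=y_f$ for $f\in\mathcal I$. Applying $y+z\mapsto y-\phi(z)$ to the third mode gives
$$\underline T-\sum_iU_i\circ\phi(\hat s_i)=\sum_{f\notin\mathcal I}Z_f\circ\big(y_f-\phi(z_f)\big). \tag{7}$$
The right side has at most $\rho$ terms. By hypothesis $\phi=0$, so $y_f=0$ for $f\in\mathcal I$.

Every nonzero $z_f$ belongs to some such basis. Hence each term has $y_f=0$ or $z_f=0$, and the decomposition splits into one of $\underline T$ and one of $\sum_iU_i\circ\hat s_i$. These need at least $\rho$ and $q$ terms, so they have exactly that many. The first is unique by assumption. In the second, the $q$ matrices $Z_f$ form a basis of $\operatorname{span}\{U_i\}$. By separation they are multiples of the $U_i$, and the terms are determined.

Now let there also be $q'$ matrices $V_l$. The one-family case, applied in the second mode, shows that $\underline T'=\underline T+\sum_lV_l\circ_2\hat r_l$ is identifiable of rank $\rho+q'$. Suppose that $\underline T'-\sum_iU_i\circ\gamma_i$ has rank at most $\rho+q'$. The substitution (7), which uses only independence of the family, can be applied in the second mode. It yields vectors $\beta_l$ such that $\underline T-\sum_iU_i\circ\gamma_i-\sum_lV_l\circ_2\beta_l$ has rank at most $\rho$. Thus all $\gamma_i$ vanish, and the one-family case applies to $\underline T'$. ∎

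In the next two proofs we suppress $S$, so all first-mode vectors lie in $\mathbb R^4$. Let $\Pi=\operatorname{span}\{u,v\}$. Regularity has the following consequences.

- The vectors $u,v,w,w'$ form a basis.
- For all $i,j$, we have $d_i\notin\Pi$ and $w_j\notin\Pi+\operatorname{span}\{d_i\}$.
- For $i\ne j$, the vectors $d_i,d_j$ are independent modulo $\Pi$ unless $i,j$ are twins.

**Proof of Lemma 3.** The core has pairwise nonparallel first factors and independent second and third factors. It is identifiable by Theorem 1.

The second factors of $U_{j1},U_{j2},U_{j3}$ are independent on the rows $r_{j1},r_{j2},r_{j3}$, which no other unit uses. Hence the first-mode span of a combination of the $U_{jk}$ is spanned by those vectors $u+(4j+k)v$ that have nonzero coefficients. These vectors are pairwise nonparallel, so the family is separated. None of them is parallel to any $p_i$, which gives a fact needed later:

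> **(P)** If a combination of the $U_{jk}$ agrees with $p_i\circ\beta$ on rows $r_{j1},r_{j2},r_{j3}$ of one unit, then $\beta$ vanishes on those rows.

Next suppose that $\sum_{j,k}\lambda_{jk}V_{jk}=a\circ z$ with $a\ne0$. Call unit $j$ active if some $\lambda_{jk}\ne0$. Columns $s_{j1}$ and $s_{j3}$ of this matrix are
$$\lambda_{j1}p_j\quad\text{and}\quad(\lambda_{j2}+\lambda_{j3}-2\lambda_{j1})p_j+(\lambda_{j2}-\lambda_{j3})d_j. \tag{8}$$
For an active unit they are not both zero, so $a\in E_j:=\operatorname{span}\{p_j,d_j\}$.

Suppose that two units $i\ne j$ are active. Since $E_j\cap\Pi=\operatorname{span}\{p_j\}$ and $p_i,p_j$ are independent, we have $a\notin\Pi$. Thus $d_i,d_j$ are parallel modulo $\Pi$. So $i,j$ are twins, no other unit is active, and $a$ is parallel to $d_j$.

By (8), $\lambda_{j1}=0$ and $\lambda_{j3}=-\lambda_{j2}\ne0$, and likewise for $i$. Column $s_0$ is then $2\lambda_{i2}p_i+2\lambda_{j2}p_j$. This is a nonzero vector of $\Pi$, so it is not a multiple of $a$, a contradiction.

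Hence at most one unit is active. Its three matrices have pairwise nonparallel first factors and independent third-mode factors, so only one coefficient can be nonzero. ∎

**Proof of Lemma 4.** Write $\underline Z=\sum_{f=1}^{4n}\tilde a_f\circ\tilde b_f\circ\tilde c_f$. Call the rows $r_{j1},r_{j2}$ and the columns $s_{j1},s_{j2}$ *main*.

*Step 1: The terms split among the units.* On the main columns, the entries of $\underline Z-\underline G$ lie in $\Pi$. Take the $w$ and $w'$ coordinates of $\underline Z$ on these columns, listing the main rows first. We obtain
$$\begin{bmatrix}\mathrm{Id}_{4n}\\0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\Lambda\\0\end{bmatrix},\qquad\Lambda=\operatorname{diag}(1,1,2,2,\dots,2n,2n).$$
The first matrix has rank $4n$. So each $\tilde a_f$ has a nonzero $w$ coordinate, which we scale to one, and the $\tilde b_f$ vanish outside the main rows. The main parts $\tilde B,\tilde C$ of the factor matrices satisfy $\tilde C^{\mathsf T}=\tilde B^{-1}$.

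The second matrix now shows that $\tilde B$ diagonalizes $\Lambda$, with the $w'$ coordinates of the $\tilde a_f$ as eigenvalues. Thus exactly two terms belong to each unit $j$. For these terms, $\tilde a_f\in w_j+\Pi$, the $\tilde b_f$ form a basis of $\operatorname{span}\{r_{j1},r_{j2}\}$, and the $\tilde c_f$ vanish on the main columns of other units.

In particular, $\underline Z$ vanishes outside the main rows. We also have:

> **(Z)** If, in some column, the entries of $\underline Z$ in rows $r_{j1},r_{j2}$ both lie in $\Pi+\operatorname{span}\{d_i\}$, then they vanish.

Indeed, $w_j$ is nonzero modulo this subspace and the two $\tilde b_f$ are independent. So both $\tilde c_f$ vanish in that column.

*Step 2: The three vectors $\beta_{ik}$ agree.* The entries of $\underline Z$ in column $s_{i3}$ lie in $\Pi+\operatorname{span}\{d_i\}$, so this column vanishes by (Z). Hence
$$p_i\circ(\beta_{i2}+\beta_{i3}-2\beta_{i1})+d_i\circ(\beta_{i2}-\beta_{i3})$$
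is a combination of the $U_{jk}$. Reducing modulo $\Pi$ gives $\beta_{i2}=\beta_{i3}$. What remains has rank at most one and first factor $p_i$. It must vanish, because the $U_{jk}$ are separated and none has this first factor. Thus $\beta_{i1}=\beta_{i2}=\beta_{i3}=:\beta_i$, and by (4),
$$\sum_kV_{ik}\circ_2\beta_{ik}=p_i\circ\beta_i\circ s_{i1}+2d_i\circ\beta_i\circ s_0. \tag{9}$$

*Step 3: Each $\beta_i$ is a multiple of $r_0$.* Let $j\ne i$. Both $\underline Z$ and $\underline G$ vanish in column $s_{i1}$ on the three rows of unit $j$. By (9) and (P), $\beta_i$ vanishes on these rows.

Now consider column $s_0$ on the three rows of unit $i$. Modulo $\Pi$, the tensor $\underline Z$ equals $-2d_i\circ\beta_i$ there. By Step 1 and (Z), these entries of $\underline Z$ vanish, so $\beta_i$ vanishes on these rows too. Hence $\beta_i=-\xi_ir_0$ for some real $\xi_i$. We have also shown that rows $r_{j1},r_{j2}$ of $\underline Z$ are supported on columns $s_{j1},s_{j2}$.

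*Step 4: The three vectors $\gamma_{jk}$ agree.* Row $r_{j3}$ of $\underline Z$ vanishes. Its components along $p_j$ and $v$ give
$$\gamma_{j1}-2\gamma_{j2}+\gamma_{j3}=0,\qquad\gamma_{j1}-4\gamma_{j2}+3\gamma_{j3}=0.$$
So $\gamma_{j1}=\gamma_{j2}=\gamma_{j3}=:\gamma_j$. By (4), row $r_{j2}$ of $\underline Z$ is $(w_j+v)\circ s_{j2}-v\circ\gamma_j$. Step 3 then gives $\gamma_j\in\operatorname{span}\{s_{j1},s_{j2}\}$.

*Step 5: The switches.* Row $r_0$ of $\underline Z$ vanishes, which means that
$$\sum_jp_j\circ\gamma_j=\sum_j\xi_j\,(p_j\circ s_{j1}+2d_j\circ s_0).$$
Comparing columns gives $\gamma_j=\xi_js_{j1}$ and $\sum_j\xi_jd_j=0$. The block of unit $j$ in $\underline Z$ is therefore $\underline G_j(\xi_j)$. It has two terms by Step 1, and $w_j,p_j,v$ are independent. By (3), $\xi_j\in\{0,1\}$. ∎

**Proof of Theorem 3.** (i) Regularity is the nonvanishing of finitely many determinants, none of which is identically zero in $S$. So almost surely $S$ is regular and $Sd(\xi)\ne0$ for all nonzero $\xi\in\{0,1\}^{2n}$. Lemmas 3 and 4 then verify the hypotheses of Lemma 2 for the sketched core. Thus $S$ preserves $\underline X_n$. By Lemma 1(b), $\underline X_n$ itself is identifiable of rank $16n$.

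For the other parts, suppose that $Sx=0$ for some nonzero $x\in\{0,\pm1\}^n\times\{0\}^{I-n}$. By (2), $x=d(\xi)$ with $\xi\ne0$. By (6), $\underline X_n$ and $\underline X^\xi$ have the same sketch. If $\xi_j=1$, the decomposition (5) has the second factor $r_{j1}+r_{j2}$, which is parallel to no second factor of $\underline X_n$. So the sketch has a shorter decomposition or a different one of the same length, and $S$ does not preserve $\underline X_n$.

Part (ii) now follows from Proposition 2. For (iii), we use the pigeonhole argument of Siegel's lemma. As $y$ ranges over $\{0,1\}^n\times\{0\}^{I-n}$, each coordinate of $Sy$ takes at most $nQ+1$ values. Since $(nQ+1)^L<2^n$, two such vectors have the same image. Their difference is the required $x$. ∎

**Proof of Corollary 2.** On the same set of vectors $y$, each coordinate of $Sy$ lies in an interval of length at most $n$. Divide each interval into $q=\lceil2^{n/L}\rceil-1\ge2^{n/L}/2$ equal parts. Since $q^L<2^n$, two images fall in the same cell. The difference $x=d(\xi)$ of the two vectors has entries in $\{0,\pm1\}$ and satisfies $\|Sx\|_\infty\le2n2^{-n/L}$.

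By (6), $\underline X^\xi$ has the stated distances. The largest absolute cosine between $r_{j1}+r_{j2}$ and a second factor of $\underline X_n$ is $1/\sqrt2$, attained at $r_{j1}$ and $r_{j2}$. ∎

## Appendix C: Proofs for Section 4

**Proof of Theorem 4.** Order the modes so that $k_A\le k_B\le k_C$. Since $k_C\le F$, condition (1) gives $k_A\ge2$ and $k_B>F/2$. For large enough $c$, Proposition 1 and a union bound show that the following hold together with probability at least $0.99$.

- The second and third sketches are injective on the column spaces of $B$ and $C$.
- The first sketch is injective on the span of the first $k_A$ columns of $A$.
- The first sketch is injective on the span of each pair of columns of $A$. Here we take $d=2$ and $\delta=10^{-3}F^{-2}$.

Consider any $s\ge2$ column indices. The corresponding sketched factors have ranks at least
$$\max\{2,\ k_A-(F-s)\},\qquad\min\{s,k_B\},\qquad\min\{s,k_C\}.$$
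If $s\le k_B$, their sum is at least $2s+2$. If $s>k_B$, we use $\min\{s,k_C\}\ge k_C-(F-s)$ to bound the sum below by
$$k_A+k_B+k_C-2(F-s)\ge2s+2.$$
Theorem 2 applies. ∎

**Proof of Theorem 5.** (i) Let $b$ be the power of two with $\frac14\log_2F<b\le\frac12\log_2F$, and let $m=\lfloor\sqrt F\rfloor$. Take the least $t$ with $b^{t-1}\ge m$. Then $I=b^t<mb^2\le F$ for large $F$. Identify the coordinate group with $\mathbb F_b^t$, and choose $m$ distinct lines through the origin. These are subgroups of size $b$ that meet pairwise only in $0$.

For each line, include as columns of $A$ all vectors that are $\pm1$ on the line, $+1$ at the origin, and zero elsewhere. This gives $m2^{b-1}\le F/2$ pairwise nonparallel columns. Choose two of them, $a_1$ and $a_2$, with the same support, and fill the remaining columns with $a_1+2a_2,\ a_1+3a_2,\dots$. Then $k_A=2$. Let $B$ and $C$ be identity matrices.

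Call a line *missed* if no sampled character is trivial on it. This has probability
$$q=(1-1/b)^L\ge e^{-2L/b}\ge F^{-1/4}.$$
The restrictions of a uniform character to two of the lines are independent, so these events are pairwise independent. By Chebyshev's inequality, some line is missed except with probability at most $1/(mq)\le2F^{-1/4}$.

Let $y$ be the indicator vector of a missed line. A nontrivial character sums to zero over a subgroup, so $SDy=PHy=0$. Up to sign, $Dy$ is a column of $A$.

(ii) Let $A$ consist of the first $F$ standard basis vectors, let $B$ be the identity, and let $c_f=(1,f)^{\mathsf T}$. Since $C$ has two rows, Lemma 1(c) shows that preservation requires $SA$ to have full column rank. Apply Proposition 2 with $n=F$. ∎

**Proof of Corollary 3.** Two Gaussian rows almost surely keep the columns of $A$ in Theorem 5(i) nonzero and pairwise nonparallel. They preserve that tensor by Theorem 1, which gives the lower bound.

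Conversely, suppose that two rows preserve a tensor of rank at least two. By Lemma 1(b) and (c), $k_A\ge2$ and $B,C$ have full column rank. Proposition 1 and a union bound over pairs of columns show that $O(\ln^2F)$ SRHT rows give $k_{SA}\ge2$ with probability at least $0.99$. Theorem 1 then applies. For rank one, use Proposition 1 with $d=1$. ∎
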